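# Wavelet Minimax Estimation of Repeatedly Copied Images

Claude

*Autonomous unpublished manuscript*

**Abstract**

An image with $n$ pixels is observed with independent sub-Gaussian noise and estimated. The estimate is observed with fresh noise and estimated again by the same rule, and so on, $T$ times. We study the largest risk among the $T$ copies. On Besov balls every wavelet shrinkage rule loses a power of $T$ when $T\le n$. On balls compactly embedded in $L^2$, and for $1+\log T\le n$, rounding the coefficients loses only a power of $\log T$, and no coefficientwise rule does better. For unrestricted rules, which may use a codebook drawn once at random, we find the exact asymptotic minimax constant in two cases, provided $T\to\infty$ and $\log T$ is small compared with $n$ times the one-step risk. For Sobolev ellipsoids it is a new constant, strictly between Pinsker's constant and twice that constant. For the critical Besov ball it equals the one-step constant.

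**Key Words and Phrases.** Haar basis, minimax risk, generation loss, threshold estimators, quantization estimators, Pinsker constant.

## 1 Introduction

This paper concerns estimators which are applied again and again to noisy copies of their own output. Götze and Zalesky, motivated by the storage and transmission of images, showed that rounding noisy wavelet coefficients obeys the same risk bounds as thresholding them. A stored or transmitted image is usually copied more than once. We ask whether the two estimators remain equivalent in that situation, and what the best possible rule achieves.

Divide $I=[0,1]^d$ into $n=2^{ld}$ dyadic cubes $J$, and let $V_l$ be the space of functions which are constant on them. Let $\psi_1,\dots,\psi_n$ be the orthonormal Haar basis of $V_l$, arranged in the levels $D_0=\{1\}$ and $D_m=\{i:2^{(m-1)d}<i\le 2^{md}\}$. For $\alpha>0$ put
$$s=\alpha/d,\qquad \rho=\frac{2s}{2s+1},\qquad \tau=(s+1/2)^{-1}.$$
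For $0<p,q\le\infty$ the Besov ball $B^\alpha_{p,q}(M)$ consists of the functions $f=\sum\beta_i\psi_i$ with
$$\Big\|\Big(2^{md(s+1/2-1/p)}\|\beta\|_{\ell^p(D_m)}\Big)_{0\le m\le l}\Big\|_{\ell^q}\le M .$$
The *critical ball* $B^\alpha_{\tau,\tau}(M)$ is thus $\{\sum|\beta_i|^\tau\le M^\tau\}$. For $p=q=2$ we also use the *Sobolev ellipsoid* $\mathcal E=\{\sum i^{2s}\beta_i^2\le M^2\}$, which corresponds to an equivalent norm.

Let $\Theta$ be the class of noises $\xi=\sum_J\xi_J\mathbf 1_J$ with independent values satisfying the Bernstein type condition
$$\mathbf E\exp\{u\xi_J\}\le\exp\{\sigma^2u^2/2\}\qquad\text{for all real }u .$$
The $\xi_J$ need not be identically distributed. A *rule* is a measurable map $\Phi:V_l\to V_l$. Given independent noises $\xi^1,\xi^2,\ldots\in\Theta$, it produces the copies
$$f^0=f,\qquad f^t=\Phi(f^{t-1}+\xi^t).$$
For a set $B$ of images define
$$\mathbf R_T(\Phi,B)=\sup_{\xi^1,\dots,\xi^T\in\Theta}\ \sup_{f\in B}\ \max_{1\le t\le T}\mathbf E\|f^t-f\|^2_{L^2(I)},\qquad \mathbf R_T(B)=\inf_\Phi\mathbf R_T(\Phi,B).$$
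In the infimum, $\Phi$ may be drawn at random, once and independently of the noise. Every copy has to be a good image, so the rule cannot overcome the noise by amplifying the signal. The case $T=1$ is the usual minimax problem.

We first treat the classical estimators. For $T\le n$, every shrinkage rule has risk at least $c(T/n)^\rho$ on a Besov ball (Theorem 2.1). If $s>(1/p-1/2)_+$ and $1+\log T\le n$, a quantization estimator has risk of order $((1+\log T)/n)^\rho$, which is optimal among coefficientwise rules (Theorem 2.2).

The main result is Theorem 2.3. It gives the exact asymptotics of $\mathbf R_T(\mathcal E)$ when $T\to\infty$ and $\log T=o(n^{1-\rho})$. Throughout this range the cost of copying is one fixed factor, which lies strictly between 1 and 2 (Corollary 2.4). For the critical ball the corresponding factor is 1 (Theorem 2.5). All lower bounds use Gaussian noise only, and all upper bounds are uniform over $\Theta$.

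Long chains of Gaussian channels were studied by Subramanian, Vellambi and Land (2013) and by Polyanskiy and Wu (2016). There the relays obey a prescribed power constraint and need not reconstruct the source. Recursive estimation also occurs in the theory of model collapse; see Suresh, Thangaraj and Khandavally (2024) and Kanabar and Gastpar (2026). The closest exact result is that of Zhu and Lafferty (2018), who found the analogue of Pinsker's constant for a single estimate with a prescribed number of bits. In our problem no budget is prescribed: the number of bits which survive is determined by the estimate itself.

## 2 Results.

Constants $c,C>0$ do not depend on $n$ or $T$. We identify a function with its vector of Haar coefficients.

**Threshold estimators and other shrinkage rules.**

Call $\Phi$ a *shrinkage rule* if $\Phi_i(y)=c_i(|y_1|,\dots,|y_n|)\,y_i$ with $0\le c_i\le1$. Hard, soft and block thresholding are of this form, even when the thresholds are chosen from the absolute values of the coefficients. Call $\Phi$ *nonexpansive* if it is 1-Lipschitz in $L^2(I)$. Least squares with a convex penalty, such as total variation, is an example.

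**Theorem 2.1** *Let $B=B^\alpha_{p,q}(M)$ and $1\le T\le n$. Every shrinkage rule and every nonexpansive rule satisfies*
$$\mathbf R_T(\Phi,B)\ge c\,(T/n)^\rho ,$$
*where $c$ does not depend on $\Phi$.*

**Remarks.** (i) This is the usual lower bound for a single observation with variance $T\sigma^2$. Such rules therefore let the noise accumulate.

(ii) The accumulation of Gaussian noise under nonexpansive maps is known from Feldman, Mironov, Talwar and Thakurta (2018). Theorem 2.1 also covers discontinuous rules such as hard thresholding.

**Quantization estimators.**

A rule is *coefficientwise* if $\Phi_i(y)$ depends on $y_i$ only. Write $[u]=\lfloor u+1/2\rfloor$ and $\varepsilon=\sigma n^{-1/2}$.

**Theorem 2.2** *Let $B=B^\alpha_{p,q}(M)$, $s>(1/p-1/2)_+$ and $U=1+\log T\le n$. Then*
$$c\,(U/n)^\rho\le\inf_{\Phi\ \mathrm{coefficientwise}}\mathbf R_T(\Phi,B)\le C\,(U/n)^\rho .$$
*The upper bound is attained by $\Phi_i(y)=\varepsilon\delta_m[y_i/(\varepsilon\delta_m)]$, $i\in D_m$, where*
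$$\delta_m^2=128\,\big(U+d(m-m_0)_+\big)$$
*and $m_0$ is the largest integer with $2^{m_0d(2s+1)}\le n/U$.*

*Moreover, for every Besov ball $B$, and for $B=\mathcal E$, we have $\mathbf R_T(B)\ge cU/n$ whenever $U\le n$.*

**Remarks.** (i) The growth of the steps with the level follows the thresholds of Delyon and Juditsky (1996).

(ii) The lower bounds rest on a time-averaged version of the dissipation of information found by Polyanskiy and Wu (2016).

**Arbitrary rules. The exact constant for ellipsoids.**

For $S\ge0$ and $\lambda\ge0$ put $v(S)=S^2/(1+S)$ and
$$h_\lambda(S)=\inf_{P\ge0,\ 0\le r<1}\Big\{S+P-2r\sqrt{v(S)P}-\lambda\log\big((1-r^2)(1+P)\big)\Big\}.$$
Define
$$K_\lambda=\int_0^1\sup_{S\ge0}\big\{h_\lambda(S)-x^{2s}S\big\}\,dx,\qquad \Pi(s)=(2s+1)\Big(\frac1{2s}\sup_{0\le\lambda\le1}K_\lambda\Big)^\rho .$$
We have $h_0(S)=S/(1+S)$ and $K_0=2s^2/((s+1)(2s+1))$. Hence $\Pi_0(s)=(2s+1)(K_0/2s)^\rho$ is Pinsker's constant. By Pinsker (1980),
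$$\mathbf R_1(\mathcal E)\sim\Pi_0(s)\,M^{2(1-\rho)}(\sigma^2/n)^\rho .$$
His estimator is linear, so its risk bound holds throughout $\Theta$.

**Theorem 2.3** *If $n\to\infty$, $T\to\infty$ and $\log T=o(n^{1-\rho})$, then*
$$\mathbf R_T(\mathcal E)\sim\Pi(s)\,M^{2(1-\rho)}(\sigma^2/n)^\rho .$$

**Corollary 2.4** *For every $s>0$ we have $1<\Pi(s)/\Pi_0(s)<2$. The ratio tends to $1$ as $s\to0$ and to $2$ as $s\to\infty$.*

**Remarks.** (i) In $h_\lambda$, the variable $S$ is the signal power of a coefficient, $P$ is the power of its copy, and $r$ is the correlation of the copy with the first observation. Describing the copy takes $-\frac12\log(1-r^2)$ nats. The copy itself carries $\frac12\log(1+P)$ nats through the noise. The multiplier $\lambda$ balances the totals of these two quantities.

(ii) Drawing the copy from a Gaussian posterior balances them coefficient by coefficient and doubles the risk. By Corollary 2.4 this is never optimal.

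(iii) If $\log T/n^{1-\rho}\to\infty$, the risk is of larger order, by the last assertion of Theorem 2.2.

(iv) The upper bound uses blockwise random codes, as in Zhu and Lafferty (2018). That such codes tolerate non-Gaussian noise goes back to Lapidoth (1996). Here one code has to serve both as a quantizer and as an error correcting code.

**Arbitrary rules. The critical ball.**

This is the ball on which Götze and Zalesky compare their nonlinear estimators.

**Theorem 2.5** *Let $B=B^\alpha_{\tau,\tau}(M)$. If $n\to\infty$ and $\log T=o(n^{1-\rho}(\log n)^\rho)$, then*
$$\mathbf R_T(B)\sim\mathbf R_1(B)\sim M^\tau\Big(\frac{2\rho\,\sigma^2\log n}{n}\Big)^\rho .$$

**Remark.** The rules constructed for Theorems 2.3 and 2.5 are randomized, and we make no claim that they are fast. We do not determine the constant for other Besov balls, or for $\mathcal E$ with fixed $T\ge2$.

## 3 Proofs.

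Divide all Haar coefficients by $\varepsilon$. The model becomes
$$x^0=\theta,\qquad y^t=x^{t-1}+z^t,\qquad x^t=\Phi(y^t),$$
and the loss is $\varepsilon^2|x^t-\theta|^2$, where $|\cdot|$ is the Euclidean norm. Each noise vector satisfies $\mathbf E e^{\langle u,z\rangle}\le e^{|u|^2/2}$. Gaussian noise of variance $\sigma^2$ gives a standard normal $z$. Chernoff's bound, and integration over a Gaussian $u$, yield
$$\mathbf P(|\langle u,z\rangle|>x|u|)\le2e^{-x^2/2},\qquad \mathbf E e^{\kappa|z_A|^2}\le(1-2\kappa)^{-|A|/2}\quad(0<\kappa<1/2)\tag{1}$$
for every set $A$ of indices. Below, $g$ is a standard normal variable.

For Gaussian noise we run two chains $x^t,\tilde x^t$ with the reflection coupling of Lindvall and Rogers (1986). Start a Brownian motion at $x^{t-1}$. Let a second motion be its mirror image in the hyperplane bisecting $x^{t-1}$ and $\tilde x^{t-1}$ until the two meet, and let them coincide afterwards. Their positions at time 1 are $y^t$ and $\tilde y^t$. Half their distance is a scalar Brownian motion absorbed at zero. Chains which have met stay together.

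**Lemma 3.1** *Let the noise be Gaussian, let $\Phi$ be nonrandom, and let the chains start at $\theta$ and $\tilde\theta$, where $|\theta-\tilde\theta|=\Delta>0$.*

*(a) If $|x^t-\tilde x^t|\le|y^t-\tilde y^t|$ at every step, then $\mathbf P(x^T=\tilde x^T)\ge\mathbf P(|g|>\Delta/(2\sqrt T))$.*

*(b) If $\Delta^2\le(1+\log T)/18$, then for every $\Phi$*
$$\frac1T\sum_{t=1}^T\big(\mathbf E|x^t-\theta|^2+\mathbf E|\tilde x^t-\tilde\theta|^2\big)\ge c\Delta^2$$
*with an absolute constant $c$.*

*Proof.* (a) Let $u_t(a)$ be the probability that a Brownian motion started at $a\ge0$ avoids zero up to time $t$. This function is nondecreasing in $a$, and $u_t(a)=\mathbf P(|g|<a/\sqrt t)$ for $t>0$. By the hypothesis and the Markov property, $u_{T-t}(|x^t-\tilde x^t|/2)$ is a supermartingale. Its final value is $\mathbf 1\{x^T\ne\tilde x^T\}$, which proves (a).

(b) We may assume that the left side is at most $\Delta^2$. Then the time average of $\mathbf E|x^t-\tilde x^t|^2$ is at most $6\Delta^2$. Put $q_t=\mathbf P(x^t\ne\tilde x^t)$. Chains at distance at most $6\Delta$ meet in the next step with probability at least
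$$\omega=\mathbf P(|g|>3\Delta)\ge ce^{-9\Delta^2}\ge c'T^{-1/2}.$$
Hence
$$q_t-q_{t+1}\ge\omega\Big(q_t-\frac{\mathbf E|x^t-\tilde x^t|^2}{36\Delta^2}\Big).$$
Summation gives $T^{-1}\sum_{t=1}^Tq_t\le(T\omega)^{-1}+1/6$, which is at most $1/2$ for $T\ge T_0$. For $T<T_0$ the distance $\Delta$ is bounded, so $q_t\le q_1\le1-c$. On the event $x^t=\tilde x^t$ the two losses sum to at least $\Delta^2/2$. This proves (b). □

*Proof of Theorem 2.1.* For $1\le U\le n$ put $a^2=U\min\{1/72,\,M^2/\sigma^2\}$. Let $m\le l$ be the largest level with $2^{md(s+1/2)}a\varepsilon\le M$. All vectors with $\theta_i=\pm a$ on $D_m$ and $\theta_i=0$ elsewhere belong to the rescaled ball. Considering the cases $m<l$ and $m=l$ separately, we find
$$|D_m|\,a^2\varepsilon^2\ge c\,(U/n)^\rho .\tag{2}$$

Take $U=T$ and start the chains at two vertices of this cube which differ in coordinate $i$. A nonexpansive rule satisfies the hypothesis of Lemma 3.1(a).

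So does a shrinkage rule. Indeed, if the two states differ by the sign of coordinate $i$, the bisecting hyperplane is $\{y_i=0\}$. The two observations then either coincide or differ by that sign. The same holds for their images under $\Phi$, and the distance is multiplied by $c_i\le1$.

The chains therefore agree at time $T$ with probability at least $\mathbf P(|g|>1)$. On that event their squared errors in coordinate $i$ sum to at least $2a^2$. Averaging over the cube and using (2) proves the theorem. □

*Proof of Theorem 2.2.* Use the same cube with $U=1+\log T$. Under a coefficientwise rule each coordinate is a chain of its own. Lemma 3.1(b) in dimension one, with $\Delta=2a$, and (2) give the lower bound.

For the last assertion, apply Lemma 3.1(b) to the two vectors $(\pm a,0,\dots,0)$. If $\Phi$ is random, apply it conditionally on $\Phi$.

For the upper bound, the inclusions between the balls allow us to assume $p\le2$ and $q=\infty$. Fix a coordinate in $D_m$, omit its index, and write $\delta=\delta_m$. For $t\ge2$ we have $x^t=x^{t-1}+\delta[z^t/\delta]$. With $w^t=|z^t|\mathbf 1\{|z^t|\ge\delta/4\}$ it follows that
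$$|x^t-\theta|\le3\min\{|\theta|,\delta\}+3\sum_{j\le T}w^j\qquad(t\le T).$$
By (1) and the Cauchy–Schwarz inequality, $\mathbf E(w^j)^2\le Ce^{-\delta^2/64}$. Therefore
$$\mathbf E(x^t-\theta)^2\le C\min\{\theta^2,\delta_m^2\}+Ce^{-2d(m-m_0)_+}.$$

The second terms sum to at most $C2^{m_0d}$. The first terms with $m\le m_0$ sum to at most $CU2^{m_0d}$. For $m>m_0$ use $\varepsilon^{-1}\le CU^{1/2}2^{m_0d(s+1/2)}$ to obtain
$$\sum_{i\in D_m}\min\{\theta_i^2,\delta_m^2\}\le\delta_m^{2-p}\sum_{i\in D_m}|\theta_i|^p\le CU2^{m_0d}\,(m-m_0)\,2^{-(m-m_0)d(p(s+1/2)-1)} .$$
This is summable in $m$ because $p(s+1/2)>1$. The risk is thus at most $C\varepsilon^2U2^{m_0d}\le C(U/n)^\rho$. □

The proof of Theorem 2.3 requires some properties of $h_\lambda$.

**Lemma 3.2** *(a) For $0\le\lambda\le1$ the function $h_\lambda$ is continuous and $h_0(S)\le h_\lambda(S)\le\min\{S,2h_0(S)\}$.*

*(b) We have $h_1(S)>h_0(S)$ for $S>0$, and $h_1(S)\to2$ as $S\to\infty$. For $\lambda\ge1$ we have $h_\lambda\le h_1$.*

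*(c) $\Pi(s)$ is the supremum of $\int_0^\infty h_\lambda(S(x))\,dx$ over $0\le\lambda\le1$ and over step functions $S\ge0$ with finitely many steps, bounded support and $\int x^{2s}S(x)\,dx\le1$.*

*Proof.* Regarded as a function of the real variable $\sqrt v$, the infimum defining $h_\lambda-S$ is finite and concave, hence continuous. The choices $(P,r^2)=(0,0)$ and $(P,r^2)=(S,S/(1+S))$ give the upper bound in (a).

Next, $h_1=h_0+\min F$, where
$$F(P,r)=v+P-2r\sqrt{vP}-\log\big((1-r^2)(1+P)\big)\ \ge\ (\sqrt v-r\sqrt P)^2+r^2 .\tag{3}$$
The inequality follows from $\log u\le u-1$. The minimum is attained, since $F\to\infty$ as $r\to1$ or $P\to\infty$. By (3) it is positive when $S>0$. Since $h_\lambda$ is concave in $\lambda$, the lower bound in (a) follows too.

At a minimizer, either $r=0$, or $r,P>0$ and both partial derivatives vanish. In the second case
$$\frac{r^2}{1-r^2}=r\sqrt{vP}=\frac{P^2}{1+P}\le P .\tag{4}$$
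In both cases $(1-r^2)(1+P)\ge1$. Inserting this minimizer in the definition of $h_\lambda$ gives $h_\lambda\le h_1$ for $\lambda\ge1$.

We know that $\min F\le h_0\le1$. So (3) forces $r\sqrt P\to\infty$ as $S\to\infty$. Then (4) gives $r\to1$, and (3) gives $\min F\to1$. This proves (b).

For (c), put $h^*_\lambda(u)=\sup_S\{h_\lambda(S)-uS\}$, which vanishes for $u\ge1$. For every admissible $S$ and every $\mu>0$,
$$\int h_\lambda(S(x))\,dx\le\mu+\int_0^\infty h_\lambda^*(\mu x^{2s})\,dx=\mu+\mu^{-1/(2s)}K_\lambda .\tag{5}$$
The minimum of the right side over $\mu$ is $(2s+1)(K_\lambda/2s)^\rho$.

Conversely, let $S_*(u)$ be the smallest maximizer in $h_\lambda^*(u)$. It is nonincreasing. By (a), it is positive for $u<1$, zero for $u\ge1$, and satisfies $uS_*(u)\le2$. Hence we can choose $\mu$ so that $S(x)=S_*(\mu x^{2s})$ has $\int x^{2s}S=1$. For this function (5) is an equality. Approximate it from below by step functions and use dominated convergence. □

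*Proof of Theorem 2.3.* Put $N=(M/\varepsilon)^{2/(2s+1)}$, so that $N\asymp n^{1-\rho}$. The ellipsoid becomes
$$\mathcal E=\Big\{\theta:\sum(i/N)^{2s}\theta_i^2\le N\Big\},$$
and we must show that $\mathbf R_T(\mathcal E)/(N\varepsilon^2)\to\Pi(s)$.

*The lower bound.* Let the noise be Gaussian. Fix $\lambda\in[0,1]$ and a step function $S$ as in Lemma 3.2(c), with $\int x^{2s}S<1$. Put $S_i=S(i/N)$, $v_i=v(S_i)$ and $\nu_0=\bigotimes_i\mathcal N(0,S_i)$. By Chebyshev's inequality, $\nu_0(\mathcal E)\to1$.

We give $\theta$ the law $\nu=\nu_0(\cdot\mid\mathcal E)$. For large $n$ the Kullback–Leibler divergence of $\nu$ from $\nu_0$ is at most $1/2$. The Cauchy–Schwarz inequality gives $\mathbf E|\theta|^2=\sum S_i+o(N)$. Also $\mathbf E\theta_i^2\le S_i$, because given the other coordinates $\theta_i$ is a normal variable restricted to a symmetric interval.

Let $\Phi$ be nonrandom, with finite Bayes risks $\mathcal R_t=\mathbf E|x^t-\theta|^2$. Put
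$$w_i=\frac{y^1_i}{\sqrt{1+S_i}},\qquad \mu_i=\mathbf Ew_i^2\le1,\qquad P_{ti}=\mathbf E(x^t_i)^2,\qquad r_{ti}=\frac{|\mathbf Ew_ix^t_i|}{\sqrt{\mu_iP_{ti}}},$$
where $r_{ti}=0$ if $P_{ti}=0$. Let $\Gamma_t=\sum_i\log(1+P_{ti})$.

We first bound the correlations. For $t\ge2$, data processing and the capacity bound for the Gaussian channel give, for the mutual information,
$$\mathcal I(w;x^t)\le\mathcal I(x^{t-1};y^t)\le\Gamma_{t-1}/2 .$$
The law of $w$ has divergence at most $1/2$ from the standard normal law. Its differential entropy is therefore at least
$$\tfrac12\sum(\log2\pi+\mu_i)-\tfrac12\ \ge\ \tfrac12\sum\log(2\pi e\mu_i)-\tfrac12 .$$
Subtracting from each $w_i$ the best multiple of $x_i^t$ shows that its conditional entropy given $x^t$ is at most $\frac12\sum\log(2\pi e\mu_i(1-r_{ti}^2))$. Consequently
$$-\sum_i\log(1-r_{ti}^2)\le\Gamma_{t-1}+1\qquad(t\ge2).\tag{6}$$

We next bound the risk in terms of the correlations. Under $\nu_0$ the posterior law of $\theta$ given $y^1$ is normal, with mean $\bar\theta=(\sqrt{v_i}\,w_i)_i$ and covariance at most the identity. A law with divergence $D$ from such a normal law has its mean within $\sqrt{2D}$ of $\bar\theta$; this is the variational formula for the divergence applied to linear functions. By the chain rule, the expected divergence between the posteriors under $\nu$ and $\nu_0$ is at most $1/2$. Hence
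$$\mathbf E\big|\mathbf E(\theta\mid y^1)-\bar\theta\big|^2\le1 .$$
Since $x^t$ and $\theta$ are conditionally independent given $y^1$,
$$\mathbf E\langle\theta,x^t\rangle\le\sum_ir_{ti}\sqrt{v_iP_{ti}}+(\mathbf E|x^t|^2)^{1/2}.$$
Moreover, $2(\mathbf E|x^t|^2)^{1/2}\le N^{-1/2}\mathcal R_t+CN^{1/2}$. Expanding $\mathcal R_t$, and then using the definition of $h_\lambda$ and (6), we get for $t\ge2$
$$\begin{aligned}(1+N^{-1/2})\mathcal R_t&\ge\sum_i\big(S_i+P_{ti}-2r_{ti}\sqrt{v_iP_{ti}}\big)-o(N)\\&\ge\sum_ih_\lambda(S_i)+\lambda(\Gamma_t-\Gamma_{t-1})-o(N).\end{aligned}$$
The error term depends on neither $t$ nor $\Phi$.

The terms with $\Gamma$ telescope, and $\Gamma_1\le\mathbf E|x^1|^2\le2\mathcal R_1+CN$. Thus
$$2\mathcal R_1+(1+N^{-1/2})\sum_{t=2}^T\mathcal R_t\ge(T-1)\Big(\sum_ih_\lambda(S_i)-o(N)\Big)-CN .$$
This inequality is trivial if some $\mathcal R_t$ is infinite. It is linear in the risks, so it holds for random $\Phi$ as well. Dividing by $TN$ and using $T\to\infty$, we obtain
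$$\liminf\frac{\mathbf R_T(\mathcal E)}{N\varepsilon^2}\ge\int h_\lambda(S(x))\,dx .$$
The lower bound follows from Lemma 3.2(c) and the continuity of $h_\lambda$.

*The upper bound.* Fix $\eta\in(0,1)$ and an integer $L\ge1$, and put $k=\lceil\eta N\rceil$. For large $n$ we have $(L+1)k<n$. For $0\le j\le L$ let $u_{[j]}$ be the restriction of a vector $u$ to the block $jk<i\le(j+1)k$. Sums over $j$ run from $1$ to $L$.

If $\theta\in\mathcal E$, the numbers $S_j=|\theta_{[j]}|^2/k$ form a point of the compact convex set
$$\mathcal S=\Big\{S\in[0,\infty)^L:\eta\sum(j\eta)^{2s}S_j\le1\Big\}.$$
The coordinates of $\theta$ beyond the last block have total energy at most $N(L\eta)^{-2s}$.

*Step 1. Choice of the parameters.* Substitute $b=r\sqrt P$. The function
$$G(b,P)=-\log(1-b^2/P)-\log(1+P)$$
is convex on $\{b\ge0,\ P>b^2\}$, since $b^2/P$ is convex there. Let $\mathcal A$ be the nonempty convex set of families $(b_j,P_j)_{j\le L}$ with $\sum G(b_j,P_j)<0$. The function
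$$V(u)=\inf_{\mathcal A}\sum(P_j-2b_ju_j),\qquad u\in\mathbb R^L,$$
is finite and concave, hence continuous. It is nonincreasing in each $u_j$. For $S\in\mathcal S$, Lagrange duality under Slater's condition gives
$$\sum S_j+V\big((\sqrt{v(S_j)})_j\big)=\sup_{\lambda\ge0}\sum h_\lambda(S_j)\le\Pi(s)/\eta .\tag{7}$$
The inequality follows from Lemma 3.2(b),(c), applied to the step function equal to $S_j$ on $((j-1)\eta,j\eta]$.

Let $\delta>0$. Call $Y\in\{1,1+\delta,1+2\delta,\dots\}^L$ a *profile* if
$$\mathcal S(Y)=\{S\in\mathcal S:Y_j\le1+S_j+2\delta\text{ for all }j\}$$
is not empty. There are finitely many profiles; number them $1,\dots,J$. On $\mathcal S(Y)$ we have $S_j/\sqrt{Y_j}\ge\sqrt{v(S_j)/(1+2\delta)}$.

The expression on the left of (8) below is affine in $(b,P)$ and affine in $S$. By the minimax theorem of Sion (1958), its infimum over $\mathcal A$ and its maximum over $\mathcal S(Y)$ may be exchanged. Use (7) and the uniform continuity of $V$ on compact sets. We can then fix $\delta$ so small that every profile has a family $(b,P)\in\mathcal A$ with
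$$\sum\big(S_j+P_j-2b_jS_j/\sqrt{Y_j}\big)\le\Pi(s)/\eta+1\qquad\text{for all }S\in\mathcal S(Y).\tag{8}$$

Put $r_j=b_j/\sqrt{P_j}$. Since $\sum G(b_j,P_j)<0$, there are numbers $0<a_j<\sqrt{P_j/(1+P_j)}$ and $R$ such that
$$-\tfrac12\sum\log(1-r_j^2)<R<-\tfrac12\sum\log(1-a_j^2).\tag{9}$$
These parameters depend on the profile, but not on $n$.

*Step 2. The rule.* For each profile draw a list of $\lceil e^{kR}\rceil$ independent *words* $X=(X_{[1]},\dots,X_{[L]})$. The blocks of a word are independent, and $X_{[j]}$ is uniform on the sphere of radius $\sqrt{kP_j}$.

Let $\hat y_{[j]}$ be the unit vector in the direction of $y_{[j]}$, or a fixed unit vector if $y_{[j]}=0$. Call $X$ *$r$-aligned* with $y$ if $\langle X_{[j]},\hat y_{[j]}\rangle\ge r_j|X_{[j]}|$ for all $j$. Define $a$-alignment in the same way. A coordinate of a uniform unit vector in $\mathbb R^k$ has density proportional to $(1-u^2)^{(k-3)/2}$. So the probability of alignment, which does not depend on $y$, is
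$$p(r)=\exp\Big\{\frac k2\sum\log(1-r_j^2)+o(k)\Big\},\qquad p(r)\le1/2.\tag{10}$$

Put $H=\sqrt k/J$. The rule reads the integer $\iota=[y_n/H]$ and proceeds as follows.

- If $1\le\iota\le J$, it selects the first word of list $\iota$ which is $a$-aligned with $y$.
- Otherwise, let $Y_j$ be the least element of $\{1,1+\delta,\dots\}$ which is at least $|y_{[j]}|^2/k$. The rule resets $\iota$ to the number of the profile $Y$ and selects the first word of that list which is $r$-aligned with $y$.

The output has the selected word in blocks $1,\dots,L$, and $\iota H$ in coordinate $n$. In block $0$ it has the point nearest to $y_{[0]}$ in a fixed maximal $4\sqrt k$-separated subset of the ball of radius $M/\varepsilon$. Its other coordinates vanish. If the required profile or word does not exist, the output is $0$. The loss $|x^t-\theta|^2$ never exceeds $Cn$.

*Step 3. The first copy.* Fix a small $\delta'\in(0,\min\{1,\delta/3\})$ and write $z=z^1$, $y=y^1$. By (1), with probability at least $1-e^{-ck}$, uniformly over $\mathcal E$ and $\Theta$,
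$$|z_{[0]}|<2\sqrt k,\quad|z_n|<H/4,\quad|z_{[j]}|^2\le(1+\delta')k,\quad|\langle\theta_{[j]},z_{[j]}\rangle|\le\delta'k\quad(1\le j\le L).\tag{11}$$
Assume (11). Since $|\theta_n|\le\sqrt N(N/n)^s=o(H)$, the rule reads $\iota=0$. Further, $|y_{[j]}|^2/k\le1+S_j+\delta$. Hence $Y$ is a profile and $S\in\mathcal S(Y)$. By (9) and (10), an aligned word exists with probability at least $1-e^{-ck}$.

Condition on $y$ and on the existence of such a word. By rotational symmetry, the selected word $X$ has blocks with means $\gamma_j\sqrt k\,\hat y_{[j]}$, where $b_j\le\gamma_j\le\sqrt{P_j}$. If $S_j>\delta'$, then
$$\langle\theta_{[j]},\hat y_{[j]}\rangle\ge(S_j-\delta')\sqrt{k/Y_j}.$$
Otherwise this inner product is at least $-\sqrt{k\delta'}$. In both cases the conditional mean of $\langle\theta_{[j]},X_{[j]}\rangle$ is at least
$$k\big(b_jS_j/\sqrt{Y_j}-2\sqrt{P_j\delta'}\big).$$
By (8), for small $\delta'$ the conditional expected loss in blocks $1,\dots,L$ is at most $k(\Pi(s)/\eta+2)$.

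The loss in block $0$ is at most $64k$. The loss in coordinate $n$ is at most $2k+2\theta_n^2$. Therefore
$$\mathbf E|x^1-\theta|^2\le k\,(\Pi(s)/\eta+68)+2N(L\eta)^{-2s}+Cne^{-ck}.\tag{12}$$

*Step 4. The later copies.* Suppose that Step 3 succeeded. Fix $t\ge2$ and put $y'=x^1+z^t$. With probability at least $1-e^{-ck}$, the inequalities (11) hold for $z^t$ with $X$ in place of $\theta$. Then block $0$ and the number $\iota$ are read correctly, and
$$\frac{\langle X_{[j]},\hat y'_{[j]}\rangle}{|X_{[j]}|}\ge\frac{P_j-\delta'}{\sqrt{P_j(P_j+1+3\delta')}}>a_j$$
if $\delta'$ is small. So $X$ is $a$-aligned with $y'$.

Condition on $y^1$, $z^t$, $X$ and the position of $X$ in its list. Each earlier word is then conditioned only on not being $r$-aligned with $y^1$, an event of probability at least $1/2$. It is therefore $a$-aligned with $y'$ with probability at most $2p(a)$. By (9) and (10), the probability that this happens for some earlier word is at most $2\lceil e^{kR}\rceil p(a)\le e^{-ck}$.

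Thus, outside an event of probability $CTe^{-ck}$, we have $\Phi(x^1+z^t)=x^1$ for all $2\le t\le T$. In that case all $T$ copies coincide. Since $\log T=o(N)$, the exceptional event contributes $o(1)$ to the risk. By (12),
$$\limsup\frac{\mathbf R_T(\mathcal E)}{N\varepsilon^2}\le\Pi(s)+68\eta+2(L\eta)^{-2s}.$$
Let $L\to\infty$ and then $\eta\to0$. □

*Proof of Corollary 2.4.* For $0<u<1$ the supremum in $h_0^*(u)$ is attained at $S=u^{-1/2}-1>0$. By Lemma 3.2(b), $h_1^*(u)>h_0^*(u)$, so $K_1>K_0$.

By Lemma 3.2(a), $h^*_\lambda(u)\le(\sqrt2-\sqrt u)^2$ for $u\le1$ and $0\le\lambda\le1$. Hence
$$\sup_{0\le\lambda\le1}K_\lambda\le\int_0^1(\sqrt2-x^s)^2dx<\int_0^{2^{1/(2s)}}(\sqrt2-x^s)^2dx=2^{1/\rho}K_0 .$$
This proves both inequalities.

As $s\to\infty$ we have $\rho\to1$ and $K_0\to1$. Also $K_1\to2$, because $h_1^*(0+)=2$. As $s\to0$, the ratio is at most $(2/K_0)^\rho$, which tends to 1. □

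*Proof of Theorem 2.5.* Put $M'=M/\varepsilon$, $\Lambda^2=2\rho\log n$ and $k=(M'/\Lambda)^\tau$. The asserted value of the risk is $\varepsilon^2k\Lambda^2$, and $\log(n/k)\sim\Lambda^2/2$.

Donoho and Johnstone (1994) proved the following. For standard Gaussian noise, $0<\tau<2$, $M'^\tau/n\to0$ and $(\log n)/M'^2\to0$, the minimax squared error over $\{\sum|\theta_i|^\tau\le M'^\tau\}$ is asymptotic to
$$M'^\tau\big(2\log(n/M'^\tau)\big)^{1-\tau/2}.$$
In our case this is asymptotic to $k\Lambda^2$. Since $\mathbf R_T\ge\mathbf R_1$, only the upper bound remains.

Fix $\eta\in(0,1/8)$, and put $\Delta=\eta\Lambda$, $m=\lceil\eta^3k\rceil$ and $m'=\lceil80\eta^{-2}m\rceil$. In this proof $C$ does not depend on $\eta$, while $c$ may. For large $n$ we have $m'\le C\eta k$.

Given a set $A$ of size $O(k)$, call an index $i$ *exceptional* if $|z_i|>\Lambda+\Delta$, or if $i\in A$ and $|z_i|>\Delta/4$. We claim that, with probability at least $1-e^{-ck\Lambda^2}$,
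$$\sum_{i\ \mathrm{exceptional}}z_i^2\le5m\Lambda^2,\quad\text{and hence at most }m'\text{ indices are exceptional}.\tag{13}$$
Indeed, (1) with $\kappa=1/4$ gives $|z_A|^2\le m\Lambda^2$ with a probability of this form. Next apply (1) with $\kappa=1/(2+2\eta)$, together with the bound $\log\binom nm\le(1+o(1))m\Lambda^2/2$. It shows that, with a probability of the same form, every set of $m$ indices carries energy at most $m(\Lambda+\Delta)^2$. In that case fewer than $m$ coordinates exceed $\Lambda+\Delta$, and (13) follows.

*The rule.* Let $Q(u)=0$ for $|u|\le\Lambda+2\Delta$. Otherwise let $Q(u)$ be the nearest of the points $\pm(\Lambda+j\Delta)$, $j=3,4,\dots$. We apply $Q$ to vectors coordinatewise.

Let $\mathcal X$ be the finite set of vectors $x$ with entries in the range of $Q$ and $|x|\le2M'$. Put $H^2=C_1\eta k\Lambda^2$, with $C_1$ to be chosen, and $e=n^{-1/2}(1,\dots,1)$. To each $x\in\mathcal X$ attach an independent vector $\zeta(x)$ whose entries are independent and equal to $\pm H/\sqrt n$ with equal probabilities.

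- If $\langle e,y\rangle\le2H$, the rule selects $x=Q(y)$.
- Otherwise it puts $\tilde y=y-4He$. Among the $x\in\mathcal X$ which differ from $Q(\tilde y)$ in at most $m'$ places, it selects those with $\langle\zeta(x),\tilde y-x\rangle\ge H^2/2$.

If exactly one element $x\in\mathcal X$ is selected, the output is $x+\zeta(x)+4He$. Otherwise the output is $0$. The loss never exceeds $Cn$.

*The first copy.* By Hölder's inequality,
$$|\langle e,\theta\rangle|\le Cn^{(1-1/\tau)_+}=o(H),$$
because $(1-1/\tau)_+<\tau/4$. So, with probability at least $1-e^{-ck\Lambda^2}$, the rule selects $X=Q(y^1)$ and (13) holds for $A=\{i:|\theta_i|>\Delta\}$.

For a nonexceptional index, either $X_i=0$ and $|\theta_i|\le\Lambda+3\Delta$, or $|\theta_i|\ge\Lambda$ and $|X_i-\theta_i|\le2\Delta$. In both cases
$$(X_i-\theta_i)^2\le|\theta_i|^\tau(\Lambda+3\Delta)^{2-\tau}.$$
For an exceptional index, $|X_i-\theta_i|\le|z_i|+2\Lambda$. Summing, we get $|X-\theta|^2\le(1+C\eta)k\Lambda^2$.

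In particular $X\in\mathcal X$ for large $n$, and $X$ has at most $k+m'$ nonzero entries. Also $|x^1-X|\le5H$.

*The later copies.* Let $y=x^1+z^t$ with $t\ge2$. We have
$$|\langle e,X\rangle|\le2M'\sqrt{(k+m')/n}=o(H),\qquad|\langle e,\zeta(X)\rangle|\le H .$$
Outside an event of probability $e^{-ck\Lambda^2}$, the following all hold:

- the rule takes its second branch, so that $\tilde y=X+\zeta(X)+z^t$;
- (13) holds for $z^t$, with $A$ the support of $X$;
- $|\langle\zeta(X),z^t\rangle|\le H^2/2$ and $|z^t|^2\le2n$.

The entries of $\zeta(X)$ tend to zero, so $Q(\tilde y_i)=X_i$ at every nonexceptional index. Hence $X$ is selected.

For large $n$ the entries of vectors in $\mathcal X$ take at most $n$ values. So at most $(n+1)^{2m'}\le\exp\{C\eta k\Lambda^2\}$ vectors are tested. For each tested $x\ne X$, the vector $\zeta(x)$ is independent of $(X,\tilde y)$, and $|\tilde y-x|^2\le Cn$. By Hoeffding's inequality, $x$ is selected with probability at most $\exp\{-H^2/C\}$. We choose $C_1$ large, independently of $\eta$. Then the probability of selecting some $x\ne X$ is at most $e^{-ck\Lambda^2}$.

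All $T$ copies therefore coincide outside an event of probability $O(Te^{-ck\Lambda^2})$. Since $\log T=o(k\Lambda^2)$, this event contributes $o(1)$ to the risk. We conclude that
$$\limsup\frac{\mathbf R_T(B)}{\varepsilon^2k\Lambda^2}\le1+C\sqrt\eta ,$$
and $\eta$ is arbitrary. □
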